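\documentclass[runningheads]{llncs}
\usepackage{amssymb, amsmath}
\usepackage[T1]{fontenc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rm}{\mathrm{Rm}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Band-limited universal kernels on negatively curved manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A translation-invariant kernel on Euclidean space approximates every continuous function vanishing at infinity only if its spectrum contains all frequencies. We show that in negative curvature a bounded band of frequencies is enough, with no symmetry assumption. On every complete simply connected manifold of pinched negative curvature and bounded geometry, there is a finite $\Lambda$ such that all kernels with spectral density positive on $[0,\Lambda]$ are $\mathcal{C}_0$-universal. The same holds in $L^p$ for each $p>2$, with a bandwidth that grows more slowly than any power of $1/(p-2)$. We also prove a matching lower bound: every such rate of growth is exceeded on a manifold whose curvature is arbitrarily close to $-1$.
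\end{abstract}

\section{Introduction}

A positive-definite kernel is called universal when its reproducing kernel Hilbert space (RKHS) is dense in a prescribed space of functions. On a non-compact space $X$, the most useful target is the space $\mathcal{C}_0(X)$ of continuous functions vanishing at infinity, since density there means that the kernel distinguishes all finite measures. On $\R^n$, a translation-invariant kernel vanishing at infinity has this property exactly when its spectral measure has full support~\cite{sfl}.

Steinert, Said and Mostajeran~\cite{ssm} gave sufficient conditions of the same kind on symmetric spaces of non-compact type. They obtain $L^2$- and $\mathcal{C}_0$-universality from a spectral density that is positive almost everywhere, together with decay assumptions. Said, Da Costa, Steinert and Mostajeran~\cite{sdsm} then proved that non-zero integrable invariant $\mathcal{C}_0$ kernels on these spaces are always $\mathcal{C}_0$-universal, because their spectral densities are analytic. In both papers the space is symmetric and the kernel contains almost every frequency.

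We ask whether either feature is needed. For $L^2$-universality, no band of frequencies can be omitted. On hyperbolic space, one can omit a band when the target is $\mathcal{C}_0$ or $L^p$ with $p>2$. This follows quickly from the holomorphic extension of the Helgason-Fourier transform~\cite{mrss}, and we claim no novelty for that case. In variable curvature this transform is unavailable, and the Laplacian can have eigenvalues as well as continuous spectrum.

Our main result, Theorem~\ref{thm:universal}, is that band-limited kernels are nevertheless universal on all complete simply connected manifolds of pinched negative curvature and bounded geometry. The bandwidth depends only on the target space, the dimension and the curvature bounds. In particular, it does not grow with the required accuracy. Theorem~\ref{thm:lower} shows that our bound on the bandwidth has the best possible behaviour as $p\downarrow2$.

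The main step is a lower bound for the Helmholtz operator on $L^q$, $q<2$, at high frequency. The closest result we know on this class of manifolds is that of Vasy and Wunsch~\cite{vw}, who exclude eigenfunctions of super-exponential decay at every frequency. For the $L^q$ spectrum of conformally compact manifolds, see Charalambous and Rowlett~\cite{cr}. Our proofs use several classical devices: geometrical optics in non-positive curvature~\cite{berard}, direction-dependent Green functions in the spirit of Faddeev~\cite{faddeev}, Kuranishi's change of variables~\cite{hormander}, and a continuation argument from semi-Fredholm theory~\cite{kato}. The lower bound follows Lott's idea~\cite{lott} of building a periodic potential into a warped product.

We do not treat symmetric spaces of higher rank, whose curvature is not strictly negative, and we do not determine the exact critical bandwidth of a given manifold.

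\section{Background and Notation}

\subsection{Negatively curved manifolds}

Unless stated otherwise, $X$ is a Riemannian manifold of dimension $n\geq2$, with curvature tensor $\Rm$, satisfying the following hypothesis.

\medskip\noindent
\textbf{(H)} $X$ is complete and simply connected, its sectional curvature is at most $-1$, and $\nabla^m\Rm$ is bounded for each $m\geq0$.
\medskip

\noindent In particular, the curvature is at least $-\beta^2$ for some $\beta$. On balls of any fixed radius, the metric and its inverse have bounded derivatives in normal coordinates, uniformly in the centre~\cite{eichhorn}. Hence volume bounds and interior regularity estimates on such balls are uniform. Likewise, the distance $d$ has bounded derivatives on each set $\{1\leq d\leq R\}\subset X\times X$.

Let $r=d(z,\cdot)$ for some $z\in X$, and put $Z=\nabla r$ and $S=\nabla Z$. On $\{r\geq1\}$ the symmetric endomorphism $S$ is bounded, and~\cite{petersen}
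\begin{equation}\label{eq:riccati}
\langle Sv,v\rangle\geq |v|^2-\langle v,Z\rangle^2,\qquad \nabla_ZS=-S^2-\Rm(\cdot,Z)Z .
\end{equation}
Finally, $X$ is Gromov hyperbolic~\cite{bh}. That is, for an absolute constant $\delta_0$ and any four points,
\begin{equation}\label{eq:fourpoint}
d(x,x')+d(o,y)\leq\max\{d(o,x)+d(x',y),\,d(o,x')+d(x,y)\}+\delta_0 .
\end{equation}

\subsection{Kernels via spectral densities}

Let $\Delta\leq0$ be the Laplace-Beltrami operator on $L^2(X)$ and let $P=\sqrt{-\Delta}$.

\begin{definition}
A spectral density is a Borel function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(\lambda)\leq C(1+\lambda)^{-2s}$ for some $s>n/2$. Its kernel $k_\psi$ is the integral kernel of $\psi(P)$. The kernel is band-limited if $\psi$ has compact support. We write $k_\Lambda$ for the kernel with $\psi=\one_{[0,\Lambda]}$.
\end{definition}

On a symmetric space, these are kernels of the form studied in~\cite{ssm}, with a density that depends only on the Laplace eigenvalue. By the Sobolev embedding theorem, $\sqrt\psi(P)$ maps $L^2$ boundedly into $L^2\cap\mathcal{C}_0$. Thus $\sqrt\psi(P)h(x)=\langle h,F_x\rangle$ for some $F_x\in L^2$. The map $x\mapsto F_x$ is a feature map for $k_\psi$, so the RKHS is
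$$\mathcal{H}_\psi=\sqrt\psi(P)\,L^2(X).$$

For $2\leq p<\infty$ let $\B_p=L^p(X)$, and let $\B_\infty=\mathcal{C}_0(X)$. We call $k_\psi$ \emph{$\B_p$-universal} if $\mathcal{H}_\psi$ is dense in $\B_p$. The dual $\B_p^*$ is $L^{p'}(X)$ for $p<\infty$, and the space of finite measures for $p=\infty$. Here $1/p+1/p'=1$. We also write
$$\tau(p)=\left|\frac12-\frac1p\right| .$$

\subsection{The heat semigroup}

The operators $e^{t\Delta}$ form a symmetric, strongly continuous contraction semigroup on $\mathcal{C}_0$ and on each $L^q$, $1\leq q<\infty$. We denote its generator on $L^q$ by $\Delta_q$. For $t>0$, the operator $e^{t\Delta}$ maps $L^q$ boundedly into $L^2$ when $q\leq2$, and maps finite measures into $L^1\cap L^2$~\cite{davies,grigoryan}. This gives a dual description of universality.

\begin{lemma}\label{lem:dual}
An element $\nu\in\B_p^*$ annihilates $\mathcal{H}_\psi$ if and only if $\one_{\{\psi>0\}}(P)\,e^{\Delta}\nu=0$.
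\end{lemma}

By the Hahn-Banach theorem, universality therefore depends only on the set $\{\psi>0\}$, and persists when this set is enlarged.

\subsection{Hill operators}

The following known result will be used for the lower bound.

\begin{proposition}\label{prop:hill}
Let $(\gamma_j)_{j\geq1}$ be positive numbers that decay faster than every power of $j$. There is a smooth real $1$-periodic function $V$ such that the $j$-th spectral gap of $-d^2/dr^2+V$ on $\R$ has length $\gamma_j$. This gap lies within a bounded distance of $\pi^2j^2$. The same operator on a half-line, with Dirichlet condition, has at most one spectral point in each open gap, and such a point is a simple eigenvalue.
\end{proposition}

Garnett and Trubowitz~\cite{gt} realise every non-negative $\ell^2$ sequence as the gap lengths of a real periodic $L^2$ potential. Rapid decay of the gaps forces that potential to be smooth~\cite{mo}. The last two statements are classical Floquet theory~\cite{eastham}.

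\section{Main results}

\subsection{The Helmholtz operator on $L^q$}

The following estimate takes the place of the holomorphic extension available on symmetric spaces.

\begin{theorem}\label{thm:helmholtz}
For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $n$ and the bounds in (H), with the following property. If $1<q<2$ and $\lambda\geq C_\epsilon\,\tau(q)^{-\epsilon}$, then there is $c>0$ such that
$$\|(\Delta_q+\lambda^2)u\|_q\geq c\,\|u\|_q\qquad\text{for all } u\in\mathrm{Dom}(\Delta_q).$$
\end{theorem}

For $q=2$, this inequality fails at every point $\lambda$ of the spectrum of $P$. For $q<2$, we prove it by testing $u$ near a point $x$ against waves that travel away from a fixed origin. Negative curvature enters twice. The waves spread out, so that they belong to $L^{q'}$. Also, triangles are thin, so that at each distance from a point $y$, only a bounded volume of points $x$ sends waves to $y$.

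\subsection{Universality of band-limited kernels}

\begin{definition}
The critical bandwidth $\Lambda_p(X)\in[0,\infty]$ is the infimum of all $\Lambda$ for which $k_\Lambda$ is $\B_p$-universal.
\end{definition}

Since $P$ is unbounded, $\Lambda_2(X)=\infty$. For every larger exponent, the critical bandwidth is finite.

\begin{theorem}\label{thm:universal}
For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, $n$ and the bounds in (H), such that
\begin{equation}\label{eq:upper}
\Lambda_p(X)\leq C_\epsilon\,\tau(p)^{-\epsilon}\qquad\text{for all } 2<p\leq\infty .
\end{equation}
If $\Lambda>\Lambda_p(X)$ and $\psi>0$ on $[0,\Lambda]$, then $k_\psi$ is $\B_p$-universal.
\end{theorem}

The case $p=\infty$ implies density in $\mathcal{C}(X)$ for local uniform convergence. It also has the following consequence for measures.

\begin{corollary}\label{cor:measures}
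Let $\Lambda>\Lambda_\infty(X)$ and let $\nu$ be a non-zero finite signed measure. Then $\iint k_\Lambda\,d\nu\,d\nu>0$. Moreover, $\|e^{t\Delta}\nu\|_2\geq c_\nu e^{-\Lambda^2t}$ for some $c_\nu>0$ and all $t\geq1$.
\end{corollary}

\subsection{A matching lower bound}

On hyperbolic space, $\Lambda_p$ does not depend on $p>2$, so one might expect that $\epsilon=0$ is allowed in (\ref{eq:upper}). In fact, the bounds (\ref{eq:upper}) cannot be replaced by any single bound that grows more slowly than all of them.

\begin{theorem}\label{thm:lower}
Let $n\geq2$ and $\delta>0$. Let $\omega:(0,\frac12]\to[1,\infty)$ be any function such that $\tau^\epsilon\omega(\tau)$ is bounded for every $\epsilon>0$. There is a rotationally symmetric manifold $X$ of dimension $n$, satisfying (H) and with sectional curvature in $[-1-\delta,-1]$, such that
$$\lim_{p\downarrow2}\ \frac{\Lambda_p(X)}{\omega(\tau(p))}=\infty .$$
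\end{theorem}

On such a manifold, each $L^p$ with $p>2$ has a universal band-limited kernel, but no band-limited kernel serves for all $p>2$.

\section{Examples}

\subsection{Truncated heat and Mat\'ern kernels}

After rescaling, (H) holds on the universal cover of any closed negatively curved manifold, and on any simply connected homogeneous manifold of negative curvature. It also holds for negatively curved, compactly supported perturbations of these metrics, which in general have no non-trivial isometries. On any such space, take $\Lambda>\Lambda_\infty(X)$ and
$$\psi(\lambda)=e^{-t\lambda^2}\one_{[0,\Lambda]}(\lambda)\qquad\text{or}\qquad\psi(\lambda)=(\kappa^2+\lambda^2)^{-s}\one_{[0,\Lambda]}(\lambda),$$
with $t,\kappa,s>0$. These are heat and Mat\'ern kernels with all high frequencies removed. By Theorem~\ref{thm:universal} they are $\mathcal{C}_0$-universal, so their maximum mean discrepancies are metrics on the probability measures on $X$.

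\subsection{Spaces with infinite critical bandwidth}

Strict negativity of the curvature cannot be weakened to non-positivity. On a product $\R\times Y$, consider $g(t)f(y)$, where $f\in\mathcal{C}_c^\infty(Y)$ and $g$ is a Schwartz function with Fourier transform supported in $\{|\xi|>\Lambda\}$. This function lies in every $\B_p^*$ and annihilates the RKHS of $k_\Lambda$. Hence $\Lambda_p=\infty$ for all $p$. This applies to the cones of covariance matrices in~\cite{ssm}, which have a Euclidean factor.

Neither simple connectivity nor boundedness of the curvature can be dropped. The spectrum of $\Delta$ is discrete on a closed hyperbolic manifold. It is also discrete on a complete simply connected negatively curved manifold whose curvature tends to $-\infty$~\cite{dl}. In both cases, band-limited kernels have finite rank.

\section{Proofs}

Integrals over $X$ are taken with respect to Riemannian volume unless indicated.

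\begin{proof}[of Lemma~\ref{lem:dual}]
The map $\sqrt\psi(P):L^2\to\B_p$ is bounded, and $e^\Delta L^2$ is dense in $L^2$. So $\nu$ annihilates $\mathcal{H}_\psi$ exactly when, for every $h\in L^2$,
$$0=\int e^\Delta\sqrt\psi(P)h\;d\nu=\int h\cdot\sqrt\psi(P)e^\Delta\nu .$$
This means $\sqrt\psi(P)e^\Delta\nu=0$. The operators $\sqrt\psi(P)$ and $\one_{\{\psi>0\}}(P)$ have the same null space. \qed
\end{proof}

The proof of Theorem~\ref{thm:helmholtz} needs four lemmas. Until the end of that proof, fix an integer $N>n$ and an exponent $1<q<2$, and put $\tau=\tau(q)$. Constants $C$ may depend on $N$, $n$, the bounds in (H) and the number of derivatives taken. They never depend on $q$, on frequencies, or on base points.

For $z\in X$, let $r,Z,S$ be as in (\ref{eq:riccati}) and let $\Omega=\{r\geq1\}$. For a tensor field $T$ and a function $f$ on $\Omega$, put
$$\|T\|_{m,\sigma}=\max_{j\leq m}\,\sup_\Omega e^{\sigma r}|\nabla^jT|,\qquad If(\exp_z rv)=\int_1^rf(\exp_z tv)\,dt\quad(|v|=1).$$

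\begin{lemma}\label{lem:radial}
For every $m\geq0$ we have $\|S\|_{m,0}\leq C$. For $\sigma\in\{0,\frac12\}$ we have $\|\nabla If\|_{m,\sigma}\leq C\|f\|_{m+1,\sigma}$. Also, $|If|\leq2\|f\|_{0,1/2}$.
\end{lemma}

\begin{proof}
The last claim is immediate. For any tensor field $T$, the Ricci identity gives
$$(\nabla_Z\nabla T)(v)=\nabla_v\nabla_ZT-\nabla_{Sv}T+\Rm(Z,v)T .$$
By induction, for $m\geq1$,
\begin{equation}\label{eq:commute}
\nabla_Z\nabla^mT=\nabla^m\nabla_ZT-S^{[m]}\nabla^mT+Y_m,\qquad Y_m=\sum_{j<m}B_{m,j}*\nabla^jT .
\end{equation}
Here $S^{[m]}$ is the sum of the actions of $S$ on the $m$ derivative slots, and $*$ denotes contractions. Each $B_{m,j}$ is a polynomial in $Z,S,\dots,\nabla^{m-1}S$ and in $\Rm$ and its derivatives. If $T$ is a function, the term $j=0$ is absent. Use the inequality in (\ref{eq:riccati}) on the outermost slot, and $S\geq0$ on the others. This gives
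\begin{equation}\label{eq:damping}
\tfrac12\partial_r|\nabla^mT|^2\leq-|\nabla^mT|^2+|\nabla_Z\nabla^{m-1}T|^2+\mathrm{Re}\langle\nabla^m\nabla_ZT+Y_m,\nabla^mT\rangle .
\end{equation}

First take $T=S$, and assume that its derivatives of order less than $m$ are bounded. Then $Y_m$ and $\nabla_Z\nabla^{m-1}S$ are bounded, by (\ref{eq:riccati}) and (\ref{eq:commute}). Moreover,
$$\nabla^m\nabla_ZS=-S\circ\nabla^mS-\nabla^mS\circ S+O(1).$$
Since $S\geq0$, the first two terms have non-positive inner product with $\nabla^mS$. Thus $\partial_r|\nabla^mS|^2\leq-|\nabla^mS|^2+C$. The values at $r=1$ are uniformly bounded, so $\nabla^mS$ is bounded.

Next take $T=If$, so that $\nabla_ZT=f$. We prove $|\nabla^mT|\leq Ce^{-\sigma r}\|f\|_{m,\sigma}$ by induction on $m\geq1$. By (\ref{eq:commute}) and the induction hypothesis, each of $\nabla_Z\nabla^{m-1}T$, $\nabla^mf$ and $Y_m$ obeys this bound. So (\ref{eq:damping}) gives
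$$\partial_r|\nabla^mT|^2\leq-\tfrac32|\nabla^mT|^2+Ce^{-2\sigma r}\|f\|_{m,\sigma}^2 .$$
At $r=1$ we have $|\nabla^mT|\leq C\|f\|_{m,\sigma}$. Since $2\sigma<\frac32$, Gronwall's inequality completes the induction. \qed
\end{proof}

The next lemma constructs an approximate spherical wave whose relative error is small at all distances.

\begin{lemma}\label{lem:wave}
If $\lambda\geq C\tau^{-1/N}$, there is a function $W=e^{i\lambda r+\varphi}$ on $\Omega$, with $\varphi=0$ on $\{r=1\}$ and $\|\nabla\varphi\|_{m,0}\leq C$ for each $m$, such that
\begin{gather}
(\Delta+\lambda^2)W=RW,\qquad|R|\leq C\lambda^{-N},\label{eq:waveerror}\\
\|W\|_{L^{q'}(A_j)}\leq Ce^{-\tau j/4},\qquad A_j=\Omega\cap\{j-3\leq r\leq j+4\},\quad j\geq0.\label{eq:wavedecay}
\end{gather}
\end{lemma}

\begin{proof}
With the dot denoting the complex bilinear extension of the metric,
$$R=i\lambda(2\partial_r\varphi+\Delta r)+\Delta\varphi+\nabla\varphi\cdot\nabla\varphi .$$
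Take $\varphi=\sum_{j=0}^N\lambda^{-j}\varphi_j$, where
$$\varphi_0=-\tfrac12I(\Delta r),\qquad\varphi_{j+1}=\tfrac i2\,I\Big(\Delta\varphi_j+\sum_{l=0}^j\nabla\varphi_l\cdot\nabla\varphi_{j-l}\Big).$$
By Lemma~\ref{lem:radial} with $\sigma=0$, each $\nabla\varphi_j$ is bounded together with its derivatives. The coefficients of $\lambda,1,\dots,\lambda^{1-N}$ in $R$ vanish, which proves (\ref{eq:waveerror}).

Since $\Delta r\geq n-1\geq1$, we have $\partial_r\mathrm{Re}\,\varphi\leq-\frac12+C/\lambda\leq-\frac14$. Hence $\|W\|_{L^\infty(A_j)}\leq Ce^{-j/4}$. For the $L^2$ norm, consider the flux
$$F(t)=\int_{r=t}\mathrm{Im}(\overline W\partial_rW)=\int_{r=t}(\lambda+\mathrm{Im}\,\partial_r\varphi)|W|^2 .$$
It lies between $\frac\lambda2\int_{r=t}|W|^2$ and $2\lambda\int_{r=t}|W|^2$. By the divergence theorem,
$$F'(t)=\int_{r=t}(\mathrm{Im}\,R)|W|^2\leq C\lambda^{-N}F(t).$$
Therefore $\|W\|_{L^2(A_j)}\leq C\exp(C\lambda^{-N}j)$. As $1-2/q'=2\tau$, H\"older's inequality gives $\|W\|_{L^{q'}(A_j)}\leq C\exp\big((C\lambda^{-N}-\tau/2)j\big)$. This implies (\ref{eq:wavedecay}). \qed
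\end{proof}

Fix an origin $o\in X$. Let $e_x\in T_xX$ be the unit vector pointing away from $o$, chosen arbitrarily if $x=o$. Put
$$\Theta_x=\{\theta\in T_xX:|\theta|=1,\ \langle\theta,e_x\rangle\geq-\tfrac12\},\qquad z_\theta=\exp_x(-3\theta),\qquad r_\theta=d(z_\theta,\cdot).$$
For a constant $D\geq2$, define
\begin{gather*}
\Gamma(x)=\{y:d(o,x)+d(x,y)\leq d(o,y)+D\},\\
\Gamma_j(x)=\{y\in\Gamma(x):j\leq d(x,y)<j+1\},\qquad
\M u(x)=\sum_{j\geq0}e^{-\tau j/4}\|u\|_{L^q(\Gamma_j(x))}.
\end{gather*}
Note that $\Gamma_0(x)$ is the whole ball $B(x,1)$.

\begin{lemma}\label{lem:shadow}
There are $D\geq2$ and $0<\varrho<\frac12$, depending only on $\beta$, such that $y\in\Gamma(x)$ whenever $\theta\in\Theta_x$ and the segment $[z_\theta,y]$ meets $B(x,\varrho)$. Moreover,
$$\|\M u\|_q\leq C\tau^{-1}\|u\|_q .$$
\end{lemma}

\begin{proof}
We may assume $x\neq o$ and $d(x,y)\geq1$. The hypothesis gives $d(z_\theta,y)\geq3+d(x,y)-2\varrho$. So the point $y'\in[x,y]$ at distance $1$ from $x$ satisfies $d(z_\theta,y')\geq4-2\varrho$. By hinge comparison with curvature $-\beta^2$, the angle at $x$ between $z_\theta$ and $y'$ is at least $5\pi/6$, provided $\varrho$ is small. Thus the direction from $x$ to $y$ is within $\pi/6$ of $\theta$.

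The angle between $\theta$ and $-e_x$ is at least $\pi/3$. Hence the angle at $x$ between $o$ and $y$ is at least $\pi/6$. Hinge comparison with curvature $-1$ now gives
$$\cosh d(o,y)\geq\big(1-\cos\tfrac\pi6\big)\cosh d(o,x)\cosh d(x,y).$$
This implies $y\in\Gamma(x)$ for an absolute constant $D$.

If $y\in\Gamma_j(x)\cap\Gamma_j(x')$, both terms in the maximum in (\ref{eq:fourpoint}) are at most $d(o,y)+D+1$. So $d(x,x')\leq D+1+\delta_0$, and the set $\{x:y\in\Gamma_j(x)\}$ has volume at most $C$. By Fubini's theorem, the function $x\mapsto\|u\|_{L^q(\Gamma_j(x))}$ has $L^q$ norm at most $C\|u\|_q$. Summing over $j$ finishes the proof. \qed
\end{proof}

The value of a real function at $x$ can be recovered from the waves centred at the points $z_\theta$ with $\theta\in\Theta_x$.

\begin{lemma}\label{lem:inversion}
After decreasing $\varrho$ by an amount depending only on $n$ and the bounds in (H), there are amplitudes $a=a_{x,\theta,\mu,t}\in\mathcal{C}_c^\infty(B(x,\varrho))$, with $\|a\|_{\mathcal{C}^m}\leq C$ for each $m$, such that every smooth real function $u$ satisfies
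\begin{equation}\label{eq:inversion}
|u(x)|\leq\limsup_{t\downarrow0}\int_{\Theta_x}\int_0^\infty\Big|\int_Xu\,e^{i\mu r_\theta}a\Big|\,\mu^{n-1}\,d\mu\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
Use normal coordinates $y\in\R^n$ centred at $x$. For $\xi=\mu\theta$, with $\mu>0$ and $\theta$ any unit vector, put
$$\Phi(y,\xi)=\mu\,(r_\theta(y)-3),\qquad\eta(y,\xi)=\int_0^1(\nabla_y\Phi)(sy,\xi)\,ds .$$
Then $\Phi=y\cdot\eta$, the map $\eta$ is homogeneous of degree one in $\xi$, and $\eta(0,\xi)=\xi$. Hence $|\partial_\xi\eta-\mathrm{Id}|\leq C|y|\leq\frac1{10}$ for $|y|<\varrho$, if $\varrho$ is small. So $\eta(y,\cdot)$ is the identity plus a contraction. It is a diffeomorphism of $\R^n\setminus\{0\}$, and $\eta/|\eta|$ is within $\frac15$ of $\theta$.

Fix a real $\chi_0\in\mathcal{C}_c^\infty(B(0,\varrho))$ with $\chi_0(0)=1$. Fix a smooth real $\chi_1$ on $\R$ that vanishes on $(-\infty,-\frac14]$ and satisfies $\chi_1(s)+\chi_1(-s)=1$. Since $u$ is real, Fourier inversion and the symmetry $\eta\mapsto-\eta$ give
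$$u(x)=\lim_{t\downarrow0}\frac2{(2\pi)^n}\,\mathrm{Re}\iint e^{iy\cdot\eta-t|\eta|^2}\chi_1\Big(\frac{\eta\cdot e_x}{|\eta|}\Big)\chi_0(y)u(y)\,d\eta\,dy .$$
Substitute $\eta=\eta(y,\mu\theta)$. Only $\theta\in\Theta_x$ contribute, and we obtain (\ref{eq:inversion}) with
$$a\,d\mathrm{vol}=\frac2{(2\pi)^n}\,e^{-t\mu^2|\eta|^2}\chi_1\Big(\frac{\eta\cdot e_x}{|\eta|}\Big)\,|\det\partial_\xi\eta|\,\chi_0\,dy ,$$
where $\eta$ is now evaluated at $(y,\theta)$. Since $|\eta(y,\theta)|\geq\frac9{10}$, the $y$-derivatives of $a$ are bounded independently of $t\mu^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:helmholtz}]
Let $\lambda\geq1$ be as in Lemma~\ref{lem:wave}. Suppose first that $u\in L^q$ is smooth and real. Put $g=(\Delta+\lambda^2)u$ and $G(x)=\|g\|_{\mathcal{C}^{n+1}(B(x,1))}$, and suppose that $G\in L^q$. Fix $x$, $\theta\in\Theta_x$, $\mu>0$ and an amplitude $a$ from Lemma~\ref{lem:inversion}. Take $z=z_\theta$, so that $r=r_\theta$ and $a$ is supported in $\{2<r<4\}$. We estimate
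$$J=\int_Xu\,e^{i\mu r}a$$
in two ranges of $\mu$.

\medskip\noindent\emph{Step 1: $|\mu-\lambda|\leq\lambda^{1/4}$.}
Let $W$ be the wave of Lemma~\ref{lem:wave}, and put $Qb=\Delta b+2\nabla\varphi\cdot\nabla b$. Then
$$(\Delta+\lambda^2)(Wb)=W\,(2i\lambda\partial_rb+Qb+Rb).$$
Define
$$f_0=e^{i(\mu-\lambda)r-\varphi}a,\qquad b_j=(2i\lambda)^{-1}If_j,\qquad f_{j+1}=-Qb_j .$$
We have $\|f_0\|_{m,1/2}\leq C\lambda^{m/4}$. Since $Q$ has no term of order zero, Lemma~\ref{lem:radial} gives $\|f_{j+1}\|_{m,1/2}\leq C\lambda^{-1}\|f_j\|_{m+2,1/2}$. Hence
$$\|f_j\|_{m,1/2}\leq C\lambda^{m/4-j/2}\qquad(j\leq2N).$$
Put $b=\sum_{j<2N}b_j$ and $w=Wb$. Then $|b|+|\nabla b|\leq C$ by Lemma~\ref{lem:radial}, and $(2i\lambda\partial_r+Q)b=f_0-f_{2N}$. Therefore
\begin{equation}\label{eq:parametrix}
(\Delta+\lambda^2)w=e^{i\mu r}a+W(Rb-f_{2N}),\qquad|Rb-f_{2N}|\leq C\lambda^{-N}.
\end{equation}

The set of $y$ for which $[z,y]$ misses the support of $a$ is open and star-shaped about $z$. Both $I$ and $Q$ preserve the property of vanishing on this set. So $w$ extends by zero to a smooth function on $X$. By Lemma~\ref{lem:shadow}, both $b$ and $f_{2N}$ vanish outside $\Gamma(x)$.

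By (\ref{eq:wavedecay}) and (\ref{eq:parametrix}), $w$, $\nabla w$ and $\Delta w$ belong to $L^{q'}$. It follows that
$$\int u\,(\Delta+\lambda^2)w=\int gw .$$
Indeed, this identity holds with $w$ replaced by $\chi(r-T)w$, where $\chi$ is smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. The additional terms are at most $C|u|(|w|+|\nabla w|)$ and are supported in $\{T\leq r\leq T+1\}$, so their integral tends to zero as $T\to\infty$.

Now insert (\ref{eq:parametrix}), and apply H\"older's inequality on each set $\Gamma_j(x)\cap\Omega\subset A_j$. By (\ref{eq:wavedecay}),
\begin{equation}\label{eq:near}
|J|\leq C\lambda^{-N}\M u(x)+C\,\M g(x).
\end{equation}

\noindent\emph{Step 2: $|\mu-\lambda|>\lambda^{1/4}$.}
For $b\in\mathcal{C}_c^\infty(B(x,\varrho))$, put
$$\mathcal{D}b=-(\lambda^2-\mu^2)^{-1}\big(i\mu(2\partial_rb+b\Delta r)+\Delta b\big).$$
Then $\|\mathcal{D}b\|_{\mathcal{C}^l}\leq C|\mu-\lambda|^{-1}\|b\|_{\mathcal{C}^{l+2}}$ for each $l$, and for every $m$,
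$$e^{i\mu r}a=e^{i\mu r}\mathcal{D}^ma+(\Delta+\lambda^2)\big(e^{i\mu r}\tilde a\big),\qquad\tilde a=(\lambda^2-\mu^2)^{-1}\sum_{j<m}\mathcal{D}^ja .$$
The derivatives of $\tilde a$ are uniformly bounded. Pair this identity with $u$. When $\mu\geq1$, integrate $\int g\,e^{i\mu r}\tilde a$ by parts $n+1$ times along $Z$. We obtain
\begin{equation}\label{eq:far}
|J|\leq C|\mu-\lambda|^{-m}\M u(x)+C(1+\mu)^{-n-1}G(x).
\end{equation}
Take $m=4N+n+1$. In this range $\mu\leq2\lambda|\mu-\lambda|$, so
$$|\mu-\lambda|^{-m}\mu^{n-1}\leq C\lambda^{n-N}|\mu-\lambda|^{-2}.$$

\noindent\emph{Step 3: summation.}
Inserting (\ref{eq:near}) and (\ref{eq:far}) into (\ref{eq:inversion}) gives
$$|u(x)|\leq C\lambda^{n-N}\M u(x)+C\lambda^n\M g(x)+CG(x).$$
By Lemma~\ref{lem:shadow} and $|g|\leq G$,
$$\|u\|_q\leq C\tau^{-1}\lambda^{n-N}\|u\|_q+C\tau^{-1}\lambda^n\|G\|_q .$$
If $\lambda\geq C'\tau^{-1/(N-n)}$ with $C'$ large, the hypothesis of Lemma~\ref{lem:wave} holds and the first term can be absorbed. Thus
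\begin{equation}\label{eq:smoothbound}
\|u\|_q\leq C\tau^{-1}\lambda^n\|G\|_q .
\end{equation}

\noindent\emph{Step 4: removal of the smoothness assumption.}
Let $u\in\mathrm{Dom}(\Delta_q)$ and $g=(\Delta_q+\lambda^2)u$. Treating real and imaginary parts separately, we may assume that $u$ is real. The function $e^\Delta u$ is smooth, and $(\Delta+\lambda^2)e^\Delta u=e^\Delta g$. Interior estimates for the heat equation give
$$\|e^\Delta g\|_{\mathcal{C}^{n+1}(B(x,1))}\leq C\int_0^1\|e^{t\Delta}g\|_{L^1(B(x,2))}\,dt .$$
As a function of $x$, the right side has $L^q$ norm at most $C\|g\|_q$. So (\ref{eq:smoothbound}) yields $\|e^\Delta u\|_q\leq C\tau^{-1}\lambda^n\|g\|_q$. Finally,
$$u=e^{\lambda^2}e^\Delta u-\int_0^1e^{t\lambda^2}e^{t\Delta}g\,dt ,$$
which bounds $\|u\|_q$ by a multiple of $\|g\|_q$. Choosing $N\geq n+1/\epsilon$ proves the theorem. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
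Define $q\in(1,2)$ by $1/q=\frac12+\frac12\tau(p)$. Let $\lambda_0=C_\epsilon(\tau(p)/2)^{-\epsilon}$ be the threshold of Theorem~\ref{thm:helmholtz} for this $q$. We show that $k_{2\lambda_0}$ is $\B_p$-universal. Let $\nu\in\B_p^*$ annihilate its RKHS, and put $f=e^\Delta\nu\in L^{p'}\cap L^2$. By Lemma~\ref{lem:dual},
\begin{equation}\label{eq:highpass}
\one_{[0,2\lambda_0]}(P)f=0 .
\end{equation}
Hence $\|e^{t\Delta}f\|_2\leq e^{-4\lambda_0^2t}\|f\|_2$, while $\|e^{t\Delta}f\|_{p'}\leq\|f\|_{p'}$. Since $1/q$ is the mean of $1/2$ and $1/p'$, we get $\|e^{t\Delta}f\|_q=O(e^{-2\lambda_0^2t})$.

Write $L=-\Delta_q$. Call $E\geq\lambda_0^2$ \emph{regular} if there is a holomorphic $L^q$-valued function $U$ near $E$ with
\begin{equation}\label{eq:resolvent}
U(\zeta)\in\mathrm{Dom}(L),\qquad(L-\zeta)U(\zeta)=f .
\end{equation}
The integral $\int_0^\infty e^{\zeta t}e^{t\Delta}f\,dt$ defines such a function on $\{\mathrm{Re}\,\zeta<2\lambda_0^2\}$. So $\lambda_0^2$ is regular.

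Let $c(E)$ be the infimum of $\|(L-E)u\|_q$ over unit vectors $u\in\mathrm{Dom}(L)$. This function is $1$-Lipschitz, and it is positive on $[\lambda_0^2,\infty)$ by Theorem~\ref{thm:helmholtz}. At a regular point $E$, expand $U(\zeta)=\sum_j(\zeta-E)^ju_j$. Since $L$ is closed, Cauchy's formula shows that $u_j\in\mathrm{Dom}(L)$ and
$$(L-E)u_0=f,\qquad(L-E)u_j=u_{j-1}\quad(j\geq1).$$
Therefore
\begin{equation}\label{eq:taylor}
\|u_j\|_q\leq c(E)^{-j-1}\|f\|_q .
\end{equation}
So the series converges on the whole disc $|\zeta-E|<c(E)$, and it solves (\ref{eq:resolvent}) there because $L$ is closed. As $c$ has a positive minimum on each compact subinterval of $[\lambda_0^2,\infty)$, every $E\geq\lambda_0^2$ is regular.

Fix such an $E$, and let $\Pi$ be the spectral projection of $-\Delta$ onto the interval of radius $c(E)/2$ about $E$. The bounded map $e^\Delta:L^q\to L^2$ commutes with the heat semigroup, so $e^\Delta f=(-\Delta-E)^{j+1}e^\Delta u_j$ in $L^2$. By (\ref{eq:taylor}),
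$$\|\Pi e^\Delta f\|_2\leq(c(E)/2)^{j+1}\|e^\Delta u_j\|_2=O(2^{-j}).$$
Hence $\Pi f=0$. As $E$ was arbitrary, $\one_{[\lambda_0,\infty)}(P)f=0$. Together with (\ref{eq:highpass}), this gives $f=0$.

The heat semigroup is injective on $L^2$, so $e^{t\Delta}\nu=0$ for $0<t<1$. Letting $t\downarrow0$ gives $\nu=0$. This proves (\ref{eq:upper}). The last statement of the theorem follows from Lemma~\ref{lem:dual}. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:measures}]
By Theorem~\ref{thm:universal}, $\nu$ defines a non-zero functional on the RKHS of $k_\Lambda$. The double integral is its squared norm. By Lemma~\ref{lem:dual}, $h=\one_{[0,\Lambda]}(P)e^\Delta\nu$ is non-zero, and $\|e^{t\Delta}\nu\|_2\geq e^{-\Lambda^2(t-1)}\|h\|_2$ for $t\geq1$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
\emph{Step 1: the potential.}
Put $\omega_1(\tau)=\omega(\tau)\log(1/\tau)$ and
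$$t_j=\sup\{\tau\in(0,\tfrac12]:\omega_1(\tau)\geq j-1\},\qquad\gamma_j=j^{n+3}\sqrt{t_j}.$$
We have $t_j>0$, because $\omega_1(\tau)\to\infty$ as $\tau\downarrow0$. Since $\tau^\epsilon\omega_1(\tau)$ is bounded for every $\epsilon>0$, both $t_j$ and $\gamma_j$ decay faster than every power of $j$. Let $V$ be given by Proposition~\ref{prop:hill}.

\medskip\noindent\emph{Step 2: the metric.}
Put $\rho=(n-1)/2$ and let $\kappa$ be large. The forward flow of
$$w'+w^2=V+\rho^2\kappa^2$$
preserves the interval with endpoints $(\rho^2\kappa^2\pm\|V\|_\infty)^{1/2}$. Its period map therefore has a fixed point. This gives a smooth periodic solution with $w=\rho\kappa+O(1/\kappa)$ and $|w'|\leq2\|V\|_\infty$.

Fix a smooth $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $h$ by $h(r)=\kappa^{-1}\sinh\kappa r$ on $[0,1]$ and
$$h'/h=(1-\chi)\,\kappa\coth\kappa r+\chi\,w/\rho .$$
Let $X$ be $\R^n$ with the complete metric $dr^2+h(r)^2g_{S^{n-1}}$. It has curvature $-\kappa^2$ for $r\leq1$. For $r\geq1$, we have $h'/h=\kappa+O(1/\kappa)$, $(h'/h)'=O(1)$ and $h\geq1$. The sectional curvatures are convex combinations of $-h''/h$ and $(1-h'^2)/h^2$, so they all equal $-\kappa^2+O(1)$. For fixed $\kappa$, all derivatives of $h'/h$ and $1/h$ are bounded on $[1,\infty)$, so each $\nabla^m\Rm$ is bounded.

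Fix $\kappa$ so large that (H) holds and a constant multiple of the metric has curvature in $[-1-\delta,-1]$. Rescaling multiplies all the $\Lambda_p$ by one constant. It is therefore enough to prove $\Lambda_p(X)\geq\omega_1(\tau(p))$ for the unscaled metric and $p$ close to $2$. Below, $c>0$ denotes constants independent of $j$ and $p$.

\medskip\noindent\emph{Step 3: gaps in the radial spectrum.}
Let $H$ be the restriction of $-\Delta$ to radial functions in $L^2$. Imposing a Dirichlet condition at $r=2$ changes its resolvent by an operator of rank one, and splits it into two parts. The inner part has $O(E^{n/2})$ eigenvalues below $E$, by Weyl's law. Under $u\mapsto h^\rho u$, the outer part becomes
$$-\frac{d^2}{dr^2}+w'+w^2=-\frac{d^2}{dr^2}+V+\rho^2\kappa^2$$
on $(2,\infty)$ with Dirichlet condition. By Proposition~\ref{prop:hill}, $H$ has $O(j^n)$ spectral points in the $j$-th gap of this periodic potential. So that gap contains an interval free of the spectrum of $H$, with length at least $c\gamma_jj^{-n}=cj^3\sqrt{t_j}$ and midpoint $E_j=\pi^2j^2+O(1)$.

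For large $j$, put $A=e^{\Delta/E_j}$. On radial functions, the spectrum of $A$ lies in $[0,1]$, at distance at least $d_j=cj\sqrt{t_j}$ from $1/e$.

\medskip\noindent\emph{Step 4: an annihilator.}
Since $H$ is unbounded, there is a radial $f_0\in\mathcal{C}_c^\infty(X)$ with
$$f:=\one_{(E_j,\infty)}(-\Delta)f_0=\one_{[0,1/e)}(A)f_0\neq0 .$$
Consider the Bernstein polynomials
$$B_l(s)=\sum_{0\leq i<l/e}\binom li s^i(1-s)^{l-i}.$$
By Hoeffding's inequality, $|B_l-\one_{[0,1/e)}|\leq e^{-2ld_j^2}$ on the radial spectrum of $A$. Since $A$ is a contraction on $L^1$, the operator $B_l(A)$ has norm at most $3^l$ there. Put $v_l=(B_{l+1}-B_l)(A)f_0$. Then $f=B_1(A)f_0+\sum_{l\geq1}v_l$ in $L^2$, and
$$\|v_l\|_2\leq2e^{-2ld_j^2}\|f_0\|_2,\qquad\|v_l\|_1\leq4\cdot3^l\|f_0\|_1 .$$
With $\tau=\tau(p)$, H\"older's inequality gives
$$\|v_l\|_{p'}\leq\|v_l\|_1^{2\tau}\|v_l\|_2^{1-2\tau}\leq C(f_0)\exp\big(l\,[\,2\tau\log3-2(1-2\tau)d_j^2\,]\big).$$
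These norms are summable if $\tau\leq\min(\frac14,\frac13d_j^2)$. In that case $f$ is a non-zero element of $L^{p'}\cap L^2$ with $\one_{[0,\sqrt{E_j}]}(P)f=0$. By Lemma~\ref{lem:dual}, $\Lambda_p(X)\geq\sqrt{E_j}$.

Finally, let $\tau$ be small and take $j=\lceil\omega_1(\tau)\rceil$. Then $j$ is large, and $\tau\leq t_j\leq\frac13d_j^2$ by the definitions of $t_j$ and $d_j$. Hence
$$\Lambda_p(X)\geq\sqrt{E_j}\geq j\geq\omega(\tau)\log(1/\tau),$$
as required. \qed
\end{proof}

\end{document}
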